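# A Square-Root Law for Remote Inference with Short Acknowledgments under Two-Way Delay with Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Ari, Shisher, Uysal, and Sun found the optimal stop-and-wait scheduler for remote inference under Markovian two-way delay, assuming that each acknowledgment (ACK) reports the full delay state. We study the worst-case loss when an ACK carries only $R$ bits. Let the inference error be any function of the Age of Information with values in $[0,1]$, and let $h_{opt}$ and $h_R$ be the optimal average errors with full and with $R$-bit feedback. For every $R$, $\beta\in(0,1)$, and $\eta>0$, we construct a system with $h_{opt}\le\beta$ and $h_R\ge\sqrt\beta-\eta$. Conversely, $h_R\le\sqrt{h_{opt}}+O(\log R/R)$ if the error is non-decreasing at ages beyond the buffer, and $h_R^2\le2h_{opt}+O(\log R/R)$ for every buffer size. If the round-trip delay is at most $\rho$ times its mean, then excess error $\varepsilon$ requires $\Theta(\varepsilon^{-1}\log\rho)$ bits in the worst case, for small $\varepsilon$ and $\rho\ge1/\varepsilon$. For non-decreasing error functions, the worst-case excess is only $\Theta(2^{-R})$.

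***Index Terms*—** Goal-Oriented Communications, Remote Inference, Age of Information, Markovian Delay, Two-Way Delay, Limited Feedback.

## I. Introduction

A flow that crosses both terrestrial and satellite links may see short round trips most of the time and very long ones during a disruption. The receiving end often has some warning of what is coming. A transmitter serving a remote inference task can use this warning to choose what to send and when, but only if the warning fits into the feedback message.

The Age of Information (AoI) [3] connects these choices to the task. Sun et al. [4] showed that waiting between updates can lower a non-decreasing age penalty, and Pan et al. [7] treated such penalties under unreliable transmission and two-way delay. Shisher and Sun [5], [6] showed that inference error need not be monotonic in age. They introduced the selection-from-buffer model, in which an older sample may be sent on purpose.

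The closest work is that of Ari, Shisher, Uysal, and Sun [1]. They solved the selection-from-buffer problem when a finite Markov chain governs the forward and feedback delays. In their simulations, using the delay memory lowers the error by up to 13%. The extended version [2] gives the optimal buffer position in closed form and allows variable packet lengths. In both papers every ACK contains the delay state, so a finer channel model needs a longer ACK. We ask how far this feedback can be compressed.

Finite-rate feedback is a classical subject at the physical layer [11]. For status updating, the effects of absent, imperfect, and delayed feedback have been studied [8]–[10]. We know of no earlier bound on the number of delay-state bits that an ACK must carry. With the error normalized to $[0,1]$, our contributions are as follows:

- We prove that no fixed ACK length approaches the performance of [1] on all channels. As $R\to\infty$, the worst-case error with $R$ bits tends to the square root of the full-feedback error, provided that the buffer covers the non-monotonic part of the error function. For arbitrary buffers, the law holds within a factor $\sqrt2$.
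- For round-trip delay with peak-to-mean ratio at most $\rho$, we bound the worst-case number of bits needed for excess error $\varepsilon$. For small $\varepsilon$ and $\rho\ge1/\varepsilon$, it is $\Theta(\varepsilon^{-1}\log\rho)$.
- We show that these costs come from non-monotonicity. For non-decreasing error, $\log_2(1/\varepsilon)+O(1)$ bits suffice on every channel, and this is optimal up to the additive constant.

## II. System Model and Problem Formulation

We use the discrete-time model of [1]. An *instance* consists of an error function $h:\{1,2,\ldots\}\to[0,1]$, a buffer size $B$, and a channel. Any bounded error function can be brought into this range by an affine map. We set $h(0)=h(1)$.

The channel state $c_i$ of packet $i$ is an ergodic Markov chain with $C<\infty$ states. The forward delay $T_i$ and feedback delay $F_i$ are positive integers with finite means. Given the chain, the pairs $(T_i,F_i)$ are independent, and the law of the $i$-th pair depends only on $c_i$. The round-trip delay is $W_i=T_i+F_i$, and $\mu$ is its stationary mean.

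Packet $i$ is taken from buffer position $b_i\in\mathcal B=\{0,\ldots,B-1\}$ and submitted at time $S_i$. It is delivered at $D_i=S_i+T_i$, and its ACK arrives at $A_i=D_i+F_i\le S_{i+1}$. We have $S_0=0$, and $c_0$, $b_0$, and the initial age are given. The AoI is $\Delta(t)=t-S_i+b_i$ for $D_i\le t<D_{i+1}$, and the average error is

$$\limsup_{t\to\infty}\frac1t\,\mathbb E\sum_{k=0}^{t-1}h(\Delta(k)).\tag{1}$$

Let $h_{opt}$ be the infimum of (1) when ACK $i$ reports $c_i$. This is the problem of [1].

In an *$R$-bit scheme*, ACK $i$ carries one of $K=2^R$ messages instead. The message may depend on the whole history of the channel and the scheduler up to $D_i$, including $c_i$ and $b_i$. At time $A_i$, the scheduler chooses $S_{i+1}$ and $b_{i+1}$ from all messages so far, their arrival times, and its own past decisions. Both ends know the instance and may share randomness. As in [1], decisions do not depend on sample values, and the receiver does not hold back an ACK.

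Let $h_R$ be the infimum of (1) over $R$-bit schemes. Then $h_R\ge h_{opt}$ by Lemma 2 below, with equality if $2^R\ge C$. The policy designed for IID delay in [5] is a $0$-bit scheme.

We call the buffer *adequate* if $h$ is non-decreasing on $\delta\ge B-1$. A longer buffer is then of no use.

## III. Limits of Finite-Rate Feedback

We first place no restriction on the delays beyond finite means.

**Theorem 1.**

*i.) For every $R\ge0$, $\beta\in(0,1)$, and $\eta>0$, there is an instance with an adequate buffer such that*
$$h_{opt}\le\beta\quad\text{and}\quad h_R\ge\sqrt\beta-\eta .$$
*For fixed $\beta$ and $\eta$, it has $\log C=O(R+1)$.*

*ii.) If the buffer is adequate, $0<\varepsilon\le1/2$, and $R\ge12\varepsilon^{-1}\ln(1/\varepsilon)$, then*
$$h_R\le\sqrt{h_{opt}}+15\varepsilon .$$

*iii.) For $R\ge2$, every instance satisfies $h_R^2\le2h_{opt}+O(\log R/R)$, with an absolute implied constant.*

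*Proof sketch.* In i.), each state forecasts the possible lengths of a rare disruption. The error function has one short zero-error interval, or *well*, for each forecast. The well is followed by a tail whose average is about $a=\sqrt\beta$ over the forecast lengths and about $1$ over the other lengths. Disruptions fill about a fraction $a$ of the time, so the right well gives error about $a^2$ and a wrong one gives about $a$. An $R$-bit message can select among only $2^R$ wells.

In ii.), the ACK names a buffer position that imitates the full-feedback choice over a bounded horizon. Beyond that horizon, the imitation pays at most $1$ per slot. The full-feedback policy pays nearly $h_R$ or more per slot there, since a long interval with lower average error could be exploited without any state feedback. This gives $h_R\lesssim h_{opt}/h_R$. Appendices B–D contain the proofs. ∎

Among instances with an adequate buffer, Theorem 1 gives

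$$\lim_{R\to\infty}\ \sup\{h_R:h_{opt}\le\beta\}=\sqrt\beta,\qquad 0<\beta<1 .$$

The worst-case additive loss therefore tends to $1/4$. In decibels, a fixed-length ACK can lose half of the inference gain: a normalized error of $-20$ dB can become $-10$ dB. The instance depends on $R$, but its entire state fits into $O(R+1)$ bits. Hence the state feedback of [1] cannot in general be shortened by more than a constant factor without such a loss.

In all our examples, the receiver can read the state from the forward delay. The error functions are also true minimum mean-squared errors. Each equals $1$ beyond some age $n$. Take independent standard Gaussian variables $Y_t$ and $N_{t,\delta}$, and let the sample be

$$X_t=\big(\sqrt{1-h(\delta)}\,Y_{t+\delta}+\sqrt{h(\delta)}\,N_{t,\delta}\big)_{\delta=1}^{n}.$$

The optimal estimate of $Y_t$ from $X_{t-\delta}$ then has error exactly $h(\delta)$.

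The examples behind Theorem 1 have disruptions on many time scales. The next result relates the ACK length to the range of these scales.

**Theorem 2.** *Let $\rho>1$, and consider instances in which $W_i\le\rho\mu$ almost surely.*

*i.) For every $R\ge0$, some such instance, with an adequate buffer, satisfies*
$$h_R-h_{opt}\ge\frac1{10}\tanh\frac{\ln\rho}{32(R+3)} .$$

*ii.) If $0<\varepsilon\le1/2$ and $R\ge12\varepsilon^{-1}\ln(\rho/\varepsilon)$, then every such instance satisfies $h_R\le h_{opt}+18\varepsilon$.*

*Proof.* See Appendices B and C. ∎

For $\varepsilon\le1/20$, the number of bits that guarantees excess error at most $\varepsilon$ thus lies between $(\ln\rho)/(352\varepsilon)-3$ and $O(\varepsilon^{-1}\log(\rho/\varepsilon))$. The upper bound does not depend on $B$ or $C$. Monotonic error functions need exponentially fewer bits.

**Theorem 3.** *If $h$ is non-decreasing, then $h_R\le h_{opt}+2^{1-R}$. For every $R\ge0$, some instance with non-decreasing $h$ has $h_R\ge h_{opt}+2^{-R-10}$.*

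*Proof.* See Appendix E. ∎

For monotonic error, the ACK only has to describe one threshold. Otherwise it must describe which shape of the error function suits the coming delays.

## IV. Numerical Example

The loss is already visible in a small instance. Take $a=1/10$, $r=3$, $Q=8$, $m=1$, and $\theta=0$ in Proposition 1 of Appendix B. The channel has 72 states, eight forecasts, and a peak-to-mean ratio below 850. The proposition gives the following bounds, up to an arbitrarily small discretization error.

| ACK content | Optimal average error |
|---|---|
| 0 bits | at least $11/120\approx0.092$ |
| 1 bit | at least $1/12\approx0.083$ |
| 2 bits | at least $1/15\approx0.067$ |
| Full state | at most $13/310\approx0.042$ |

Here state feedback lowers the error by more than 54% relative to every $0$-bit scheme, and by more than 49% relative to every $1$-bit scheme.

## V. Conclusion

We studied how far the delay-state feedback of [1] can be compressed. For monotonic error, the worst-case loss decays exponentially in the ACK length. For general error functions, it obeys a square-root law however large the fixed length is. Two gaps remain. We do not know whether the factor $2$ in Theorem 1(iii) is needed, and the bounds of Theorem 2 differ by a factor $\log(1/\varepsilon)$ when $\rho$ is fixed.

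## Appendix A: Preliminaries

Write $\wedge$ and $\vee$ for minimum and maximum. Let $H(x)=\sum_{\delta=0}^{x-1}h(\delta)$, interpolated linearly. For a level $y\in[0,1]$, let $G(x)=H(x)-yx$. Both functions are $1$-Lipschitz.

Put $U_i=S_{i+1}-S_i\ge W_i$ and $V_i=U_i+T_{i+1}$. Packet $i$ is used at the ages in $[b_i+T_i,b_i+V_i)$. Its total error and its *relative cost* are

$$e_i=H(b_i+V_i)-H(b_i+T_i),\qquad \xi_i=G(b_i+V_i)-G(b_i+T_i).$$

Relative costs are the standard tool of [1], [4]. We prove the two routine facts about them that we need.

Let $\mathcal F_i$ be generated by the shared randomness and $(c_j,T_j,F_j)_{j\le i}$. A policy is *causal* if $(U_i,b_{i+1})$ is $\mathcal F_i$-measurable. All schemes of Section II are causal.

**Lemma 1.** *Fix a horizon $t$, and modify a causal policy so that it never waits after time $t$. Let $\nu$ be the last index with $S_\nu<t$. Then $\{i\le\nu\}\in\mathcal F_{i-1}$ for $i\ge1$, and, uniformly over policies,*
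$$\mathbb E\sum_{k<t}\big(h(\Delta(k))-y\big)=\mathbb E\sum_{i=0}^{\nu}\xi_i+o(t).$$

*Proof.* The modification does not change the ages before $t$, and $S_i$ is $\mathcal F_{i-1}$-measurable. The sum on the right covers the slots $[D_0,D_{\nu+1})$. The two sums therefore differ by at most $T_0+W_\nu+T_{\nu+1}\le3\max_{i\le t+1}W_i$. The $W_i$ are uniformly integrable, so this maximum has mean $o(t)$. ∎

An $R$-bit scheme remains an $R$-bit scheme after this modification.

A *stationary rule* takes $(U_i,b_{i+1})$ to be a fixed function of $(c_{i-1},W_{i-1},c_i,W_i)$, with $\mathbb EU_i<\infty$. It is *basic* if $b_{i+1}=\psi(c_i)$ for some map $\psi$, and $U_i-W_i$ is a bounded function of $(c_{i-1},c_i,W_i)$.

Symbols without subscripts refer to packet $1$ in the stationary regime. We write $T'=T_2$ and $\ell=\mathbb EU$. Then $\mathbb E(V-T)=\ell$, $\mu\le\ell$, and $\mathbb EV\le2\ell$.

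**Lemma 2.** *A stationary rule has average error $\mathbb Ee/\ell$. The infimum of (1) over causal policies equals the infimum over basic rules, and hence equals $h_{opt}$.*

*Proof.* The first claim follows from the ergodic theorem and bounded convergence.

For the second, let $y$ be the infimum over basic rules, and put $f_c(x)=\mathbb E[G(x+T')\mid c_1=c]$. Define
$$v(c)=\min_{b\in\mathcal B}\mathbb E\Big[\inf_{\tau\ge0}f_{c_1}(b+W+\tau)-G(b+T)\,\Big|\,c_0=c\Big],$$
where $\tau$ ranges over integers. If we restrict to $\tau\le k$, the minimizers form a basic rule, whose mean relative cost is nonnegative. Letting $k\to\infty$ shows, by monotone convergence, that $v$ has nonnegative stationary mean. In particular $v$ is finite. Hence $G$ is bounded below, and $\mathbb E\xi_0$ is bounded below uniformly over policies.

Every policy modified as in Lemma 1 has $\mathbb E[\xi_i\mid\mathcal F_{i-1}]\ge v(c_{i-1})$ for $i\ge1$. Thus
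$$\mathbb E\sum_{i=1}^\nu\xi_i\ge\mathbb E\min_{0\le k\le t}\sum_{i=1}^kv(c_{i-1})\ge-o(t),$$
by the ergodic theorem and bounded convergence. By Lemma 1, the average error is at least $y$. ∎

In each upper bound we take $y=h_R$. By Lemma 2,

$$\mathbb E\xi\ge0\quad\text{for every stationary rule that can be run with $R$ bits.}\tag{2}$$

**Lemma 3.** *Let $y=h_R$. For every $b\in\mathcal B$ and integer $x\ge0$,*
$$G(b+x)-G(b)\ge-2\mu .$$
*If the buffer is adequate, this holds for every integer $b\ge0$.*

*Proof.* The rule with constant position $b$ and $U=W\vee x$ needs no bits. Under it,
$$G(b+V)\le G(b+x)+(1-y)(W+T'),\qquad G(b+T)\ge G(b)-yT .$$
So (2) gives $0\le G(b+x)-G(b)+(1-y)\mu+\mathbb ET$, which proves the first claim. If the buffer is adequate, $G(b+x)-G(b)$ is non-decreasing in $b\ge B-1$. ∎

The next lemma supplies the contents of the ACK. Its first part adapts the Kolmogorov–Tikhomirov covering of Lipschitz functions [12] to a geometric grid.

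**Lemma 4.** *Fix $\varepsilon>0$, a scale $u>0$, and an integer horizon $\Lambda\ge1$. Let $n=1+\lfloor\log_{1+\varepsilon}(1+\Lambda/u)\rfloor$.*

*i.) Each buffer position can be assigned one of at most $3^n$ signatures so that any $b,\hat b$ with the same signature satisfy*
$$\big|[H(b+x)-H(b)]-[H(\hat b+x)-H(\hat b)]\big|\le2\varepsilon(x+u),\qquad0\le x\le\Lambda .$$

*ii.) Every $1$-Lipschitz function $f$ has an $n$-bit description from which, given an integer $w\ge0$, one can compute an integer $\hat U\in[w,w\vee\Lambda]$ with*
$$f(\hat U)\le f(x)+\varepsilon(x+u)\quad\text{for all integers }x\in[w,w\vee\Lambda].$$

*Proof.* Let $x_j=u((1+\varepsilon)^j-1)$. The cells $[x_j,x_{j+1})$, $0\le j<n$, cover $[0,\Lambda]$ and have increasing widths $w_j=\varepsilon(x_j+u)$.

i.) The signature is the sequence $q_j=\lfloor(H(b+x_j)-H(b))/w_j\rfloor$, $0\le j<n$. For $x\in[x_j,x_{j+1}]$, the value $H(b+x)-H(b)$ lies in $[q_jw_j,(q_j+2)w_j)$. This proves the estimate. It also leaves at most three choices for $q_{j+1}$ given $q_j$, and $q_0=0$.

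ii.) Let $\varphi_j$ be the maximum of $f$ over the integers of $[0,\Lambda]$ in cell $j$, ignoring cells without such integers. Flag cell $j$ if $\varphi_j\le\varphi_k$ for all $k\ge j$. The flags are the description.

For $w\le\Lambda$, let $\hat U$ be the first integer $\ge w$ in a flagged cell. That cell minimizes $\varphi$ among the cells from that of $w$ onward. So if $x\in[w,\Lambda]$ is in cell $k$, then $f(\hat U)\le\varphi_k\le f(x)+w_k$. For $w>\Lambda$, take $\hat U=w$. ∎

## Appendix B: Proof of Theorems 1(i) and 2(i)

**Discretization.** We describe our examples in continuous time with rational data. Each state has deterministic delays, with $T$ a nonnegative integer, $F>0$, and $W\ge1$. Divide the time unit into $N$ slots, where $N$ is a large multiple of all denominators. Lemmas 1 and 2 apply, as their proofs do not use $T\ge1$.

Next, number the states $1,\ldots,C$, and in state $c$ move $c$ slots from the feedback delay to the forward delay. For large $N$, both delays are positive and the forward delay identifies the state. Round trips and the information available to each end are unchanged. Under any scheme, the age changes in at most $C$ slots per packet. Hence $h_{opt}$ and $h_R$ change by at most $C/N$, which is arbitrarily small.

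**Parameters.** Fix rationals $a\in(0,1)$, $r>1$, $\theta\in[0,1)$, and integers $Q\ge2$, $m\ge1$. Put

$$\alpha=a+\frac{1-a}{r+1},\quad d=(1-a)\frac{r-1}{r+1},\quad\lambda=\frac{a}{\alpha-a+(1-\theta)d},\quad\kappa=\lambda(1-\theta)d\le a .$$

Let $z_0=0$ and $z_k=\lambda r^k$ for $1\le k\le Qm$. Split $\{1,\ldots,Qm\}$ into $m$ groups of size $Q$. A *forecast* is a set with exactly one element in each group.

**Channel.** The state is $c_i=(k_i,\sigma_i)$, where $0\le k_i\le Qm$ and $\sigma_i$ is a forecast. The delays are $T_i=0$ and $F_i=1+z_{k_i}$.

Given the past, $k_{i+1}$ equals each $k\in\sigma_i$ with probability $\lambda/(mz_k)=r^{-k}/m$, and equals $0$ otherwise. Independently, $\sigma_{i+1}$ is uniform. Every two-step transition has positive probability, so the chain is ergodic. Its mean round trip is $1+\lambda$, so $W_i\le r^{Qm}\mu$.

**Error function.** For each forecast $s$, let $P_s$ be the linear interpolation on $[0,z_{Qm}]$ of the values
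$$P_s(z_k)=\big(\alpha+d\,\mathbf 1\{k\notin s\}\big)z_k,\qquad 0\le k\le Qm .$$
Its slopes lie in $[\alpha-\frac d{r-1},\,\alpha+d+\frac d{r-1}]=[a,1]$. *Block* $s$ has three consecutive parts:

- a *guard* of length $a/(1-a)$, on which $h=1$;
- a *well* of length $1$, on which $h=0$;
- a *tail* of length $z_{Qm}$, on which $h$ is the derivative of $P_s$.

Place the blocks one after another on the age axis, set $h=1$ after the last, and let the buffer cover all of them. This buffer is adequate. Let $p_s$ be the left end of well $s$.

**Proposition 1.** *In this example,*
$$h_{opt}\le a-\frac{\kappa}{1+\lambda},\qquad h_R\ge a-\kappa\,2^R\Pr\{\mathrm{Bin}(m,1/Q)>\theta m\}.$$

*Proof.* Take $y=a$. Suppose that $\sigma_{i-1}=\sigma$, $b_i=p_s$, and $U_i=W_i$. Then $\xi_i=-a+P_s(z_{k_i})-az_{k_i}$, whose conditional mean is

$$-a+\lambda\Big(\alpha-a+d-d\frac{|s\cap\sigma|}m\Big)=\lambda d\Big(\theta-\frac{|s\cap\sigma|}m\Big).\tag{3}$$

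With full feedback, choose $s=\sigma$ and never wait. Then (3) equals $-\kappa$ and $\ell=1+\lambda$, which gives the first bound.

Now consider an arbitrary position and waiting time. The function $G$ rises by $a$ on a guard, falls by $a$ on the following well, and is non-decreasing elsewhere. Consequently,

$$G(x)\ge G(x')\quad\text{if $x\ge x'$ and $x'$ lies in a closed tail or after the last block.}\tag{4}$$

If $b_i$ is such a point $x'$, then $\xi_i\ge0$.

Otherwise $b_i$ lies in the guard or well of some block $s$. For fixed $L$, the derivative of $G(b+L)-G(b)$ in $b$ is $h(b+L)-h(b)$. It is nonpositive on the guard and nonnegative in the well, so the minimum over these two parts is at $b=p_s$. Apply this with $L=V_i\ge1+z_{k_i}$, and then use (4):
$$\xi_i\ge G(p_s+V_i)-G(p_s)\ge G(p_s+1+z_{k_i})-G(p_s).$$

So $\mathbb E[\xi_i\mid\mathcal F_{i-1}]$ is at least (3). It is always at least $-\kappa$, and it is nonnegative unless $|s\cap\sigma_{i-1}|>\theta m$. Call this exception a *match*.

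Fix an $R$-bit scheme, modified as in Lemma 1, and let $i\ge2$. Condition on $\mathcal F_{i-2}$ and $k_{i-1}$. This fixes everything the scheduler knows at $A_{i-1}$ except the last message, so $b_i$ has at most $2^R$ possible values. The forecast $\sigma_{i-1}$ is still uniform, and its overlap with any fixed $s$ is $\mathrm{Bin}(m,1/Q)$. A match therefore has probability at most $p=2^R\Pr\{\mathrm{Bin}(m,1/Q)>\theta m\}$, and
$$\mathbb E[\xi_i\mathbf 1\{i\le\nu\}]\ge-\kappa p .$$
Also $\xi_0,\xi_1\ge-a$, and at most one packet is submitted per time unit. Lemma 1 gives the second bound. ∎

If $\theta>0$ and $Q\ge4^{1/\theta}$, a union bound over sets of groups gives

$$\Pr\{\mathrm{Bin}(m,1/Q)>\theta m\}\le2^mQ^{-\theta m}\le2^{-m}.\tag{5}$$

**Theorem 1(i).** Assume $\eta<1$, and choose a positive rational $a\in(\sqrt\beta-\eta/2,\sqrt\beta)$. As $r\to\infty$ and $\theta\to0$, we have $\kappa\to a$ and $\lambda\to a/(1-a)$. Hence $a-\kappa/(1+\lambda)\to a^2<\beta$. Fix $r$ and $\theta>0$ for which this quantity is below $\beta$.

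Take $Q=\lceil4^{1/\theta}\rceil$ and $m=R+\lceil\log_2(4/\eta)\rceil$. Proposition 1 and (5) give $h_{opt}<\beta$ and $h_R\ge a-\eta/4$. Both bounds leave room for discretization. Finally, $C=(Qm+1)Q^m$. ∎

**Theorem 2(i).** Take $a=\theta=1/2$, $Q=16$, and $m=R+3$. Then $\lambda=2$ and $\kappa=d$, so
$$h_R-h_{opt}\ge d\Big(\frac13-\frac18\Big)=\frac5{48}\tanh\frac{\ln r}2 .$$
Choose a rational $r$ just below $\rho^{1/(16m)}$. Since $5/48>1/10$, the stated bound survives this choice and discretization. ∎

## Appendix C: Proof of Theorems 1(ii) and 2(ii)

Let $y=h_R$, and fix a basic rule with average error $\beta$. The symbols $\psi,b,U,V,e,\ell$ refer to this rule. By Lemma 2, it suffices to prove the bounds with $\beta$ in place of $h_{opt}$.

**The scheme.** Apply Lemma 4 with $u=\mu$ and a horizon $\Lambda$ chosen below. Fix one representative position for each signature. ACK $i$ carries two items:

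- the signature of $\psi(c_i)$;
- the description of $x\mapsto f_{c_i}(\hat b_i+x)$, where $\hat b_i$ is the position actually used for packet $i$ and $f_c(x)=\mathbb E[G(x+T')\mid c_1=c]$.

The scheduler computes $\hat U_i$ from $w=W_i$. At time $S_i+\hat U_i$, it sends the representative $\hat b_{i+1}$ of the received signature. This is a stationary rule with at most $6^n$ messages.

Both horizons below satisfy $1+\Lambda/\mu\le(\rho/\varepsilon)^3$, where we put $\rho=1$ for Theorem 1(ii) and use $\mu\ge2$. Since $\ln(1+\varepsilon)\ge4\varepsilon/5$, we get $n\le4.5\,\varepsilon^{-1}\ln(\rho/\varepsilon)$. Hence $6^n\le2^R$.

Let $U^\circ$ be any integer-valued function of $(c_0,c_1,W)$ with $W\le U^\circ\le U\wedge(W\vee\Lambda)$. By (2) and Lemma 4(ii),

$$0\le\mathbb E\big[G(\hat b+U^\circ+T')-G(\hat b+T)\big]+2\varepsilon\ell.\tag{6}$$

**Theorem 1(ii).** Take $\Lambda=\lceil\mu/\varepsilon^2\rceil$ and $U^\circ=U\wedge(W\vee\Lambda)$. Define
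$$\bar e=H(\hat b+(V\wedge\Lambda))-H(\hat b+(T\wedge\Lambda))+(V\vee\Lambda)-(T\vee\Lambda).$$
This is the error of position $\hat b$ over the offsets $[T,V)$, when each offset $\ge\Lambda$ is charged $1$. The interval $[T,U^\circ+T')$ is contained in $[T,V)$ and has the same part below $\Lambda$. So the bracket in (6) is at most $\bar e-y(V-T)$, and

$$y\ell\le\mathbb E\bar e+2\varepsilon\ell.\tag{7}$$

Split $e=e'+e''$ into the contributions of the offsets below $\Lambda$ and the remaining offsets. By Lemma 4(i), the $H$-difference in $\bar e$ is at most $e'+4\varepsilon(V+\mu)$. Lemma 3, applied from the position $b+(T\vee\Lambda)$, gives
$$y\big((V\vee\Lambda)-(T\vee\Lambda)\big)\le e''+2\mu\mathbf 1\{V>\Lambda\}.$$
This is the only use of adequacy. Together, these bounds yield

$$y\bar e\le e+4\varepsilon y(V+\mu)+2\mu V/\Lambda.\tag{8}$$

Multiply (7) by $y$ and insert the mean of (8). We obtain $y^2\le\beta+14\varepsilon y+4\varepsilon^2$. Therefore
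$$y\le7\varepsilon+\sqrt{\beta+53\varepsilon^2}\le\sqrt\beta+15\varepsilon.\qquad∎$$

**Theorem 2(ii).** Take $\Lambda=\lceil2\rho\mu/\varepsilon\rceil$. Let $U^\circ=U$ if $U\le\rho\mu/\varepsilon$, and $U^\circ=W$ otherwise. Then $U^\circ+T'\le\Lambda$. By Lemma 4(i), replacing $\hat b$ with $b$ in (6) changes the expectation by at most $4\varepsilon\,\mathbb E(V+\mu)\le12\varepsilon\ell$.

If $U^\circ\ne U$, Lemma 3 gives
$$G(b+W+T')-G(b+V)\le2\rho\mu+2\mu\le4\varepsilon U .$$
Hence $0\le\mathbb E\xi+18\varepsilon\ell=(\beta-y+18\varepsilon)\ell$. ∎

## Appendix D: Proof of Theorem 1(iii)

We keep the notation of Appendix C, with $0<\varepsilon\le1/2$. Lemma 3 now applies only from positions inside the buffer. We compensate by letting the scheduler use the last round trip as side information, through random binning as in [13]. All implied constants are absolute.

**Binning.** The two ends share a function $\chi$ on the integers whose values are independent and uniform in $\{1,\ldots,\lceil\varepsilon^{-7}\rceil\}$. To *announce* $j$, the receiver sends $\chi(j)$. The scheduler searches a list of $O(\varepsilon^{-3})$ candidates and recovers the first one with that value, if there is one.

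A *failure* occurs if a candidate other than $j$ has that value. Given the channel, its probability is $O(\varepsilon^4)$. Without a failure, the scheduler recovers $j$ if $j$ is listed, and recovers nothing otherwise.

**Position of packet 1.** Let $s=B-1-b$. ACK $0$ carries the signature of $b$, for scale $\mu$ and horizon $\Lambda=\lceil\mu/\varepsilon\rceil$. It also announces $j=\lfloor\log_{1+\varepsilon^2}s\rfloor$, with $j=-1$ if $s=0$. The list consists of all $j\ge0$ with
$$\varepsilon(W_0+\mu)\le(1+\varepsilon^2)^j\le2(W_0+\mu)/\varepsilon .$$

Put $\hat s=(1+\varepsilon^2)^j$ for the recovered $j$, or $\hat s=0$ if nothing is recovered. The scheduler uses the largest position $\hat b\le B-1-\hat s$ with the received signature, or position $0$ if there is none. Without a failure, $\hat s\le s$ and $0\le\hat b-b\le s-\hat s$. It follows that

$$0\le\hat b-b\le s,\qquad\text{and}\qquad\hat b-b\le2\varepsilon(W_0+\mu)\ \text{ if }s\le2(W_0+\mu)/\varepsilon.\tag{9}$$

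**Waiting after packet 1.** Let $f(x)=f_{c_1}(\hat b+x)$, and let $u=2^j$ be the least power of two with $u\ge\mu+\mathbb E[T'\mid c_1]$. Then $\mathbb Eu\le4\mu$ and $|f(x)-G(\hat b+x)|\le u$.

ACK $1$ announces this $j$ and describes $f$ with scale $u$ and horizon $\Lambda'=u\lceil\varepsilon^{-2}\rceil$. The list consists of all $j$ with
$$\varepsilon(W+\mu)\le2^j\le(W+\mu)/\varepsilon .$$
If the scheduler recovers a scale, it uses that scale to compute $\hat U$ as in Lemma 4(ii), taking $\hat U=W$ if the result is undefined. Otherwise it lets $\hat U$ minimize $G(\hat b+x)+\varepsilon x$ over integers $x\ge W$. By Lemma 3,

$$G(\hat b+x)\ge G(\hat b+W)-W-2\mu\quad\text{for all integers }x\ge0.\tag{10}$$

Thus $\hat U=O((W+\mu)/\varepsilon^3)$ in every case, including failures.

The same steps are used for every packet. For each $\chi$, they define a stationary rule with $O(\varepsilon^{-1}\log(1/\varepsilon))$ bits per ACK. Assume that $R$ is at least this number.

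**Effect of waiting.** Suppose that neither announcement fails. We claim that

$$f(\hat U)\le f(U)+O(\varepsilon)(U+u)\quad\text{if }u\le(W+\mu)/\varepsilon.\tag{11}$$

- If $u<\varepsilon(W+\mu)$, the minimizing choice gives $f(\hat U)\le f(U)+\varepsilon U+2u$, and $u<\varepsilon(U+u)$.
- If the scale is listed and $U\le\Lambda'$, Lemma 4(ii) applies directly.
- If the scale is listed and $U>\Lambda'$, then $f(\hat U)\le f(W)+\varepsilon(W+u)$. By (10), $f(W)-f(U)\le W+2\mu+2u\le3u/\varepsilon\le3\varepsilon U$.

If instead $u>(W+\mu)/\varepsilon$, then nothing is recovered and $G(\hat b+\hat U)\le G(\hat b+W)$. The relative cost of packet $1$ is then at most $(1-y)(V-T)$.

Define $\tilde e=V-T$ in this last case, and $\tilde e=H(\hat b+V)-H(\hat b+T)$ otherwise. Set $\tilde e=0$ on a failure. Failures have conditional probability $O(\varepsilon^4)$, and the relative cost never exceeds $\hat U+T'$. Averaging (2) over $\chi$ and using (11) therefore gives

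$$y\ell\le\mathbb E\tilde e+O(\varepsilon)\ell.\tag{12}$$

**Effect of the position.** Let $e_0$ be the error of packet $0$ under the basic rule, so that $\mathbb Ee_0=\mathbb Ee=\beta\ell$. We show that

$$y\tilde e\le e+e_0+O(\varepsilon)(V+W_0+u).\tag{13}$$

We may assume that there is no failure. We take the first of the following cases that applies.

1. *$u>(W+\mu)/\varepsilon$.* Lemma 3 from $b$ gives $e\ge yV-T-2\mu$. Hence $y\tilde e\le e+2\varepsilon u$.

2. *$s\le2(W_0+\mu)/\varepsilon$.* Shifting an interval by $\hat b-b$ raises its error by at most $\hat b-b$. By (9), $\tilde e\le e+2\varepsilon(W_0+\mu)$.

3. *$T\le s$.* Here also $\Lambda\le s$, so $b+(T\vee\Lambda)\in\mathcal B$ and (8) holds. Since $\tilde e\le\bar e$, (13) follows.

4. *$T>s>2(W_0+\mu)/\varepsilon$.* Put $L=V-T$. Lemma 3 from $B-1=b+s$ gives $(T-s)+e\ge y(T-s+L)-2\mu$. Equivalently,
$$y(L-e)\le(1-y)(T-s+e)+2\mu .$$
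We have $\tilde e-e\le L-e$, and $\tilde e-e\le s$ by (9). Weighting these two bounds by $y$ and $1-y$ gives
$$\tilde e-e\le(1-y)(T+e)+2\mu .$$
Lemma 3 from $b_0$, together with $V_0\ge T$, gives $e_0\ge yT-W_0-2\mu\ge yT-\varepsilon T$. Since $2\mu\le\varepsilon T$,
$$y\tilde e\le y(2-y)e+(1-y)e_0+2\varepsilon T\le e+e_0+2\varepsilon T .$$

Combining (12) and (13) gives $y^2\le2\beta+O(\varepsilon)$. For large $R$, take $\varepsilon$ to be a suitable constant times $\log R/R$, and let $\beta\downarrow h_{opt}$. For bounded $R\ge2$, the claim follows from $h_R\le1$. ∎

## Appendix E: Proof of Theorem 3

**Upper bound.** Let $y=h_R$ and $\Gamma(x)=\sum_{\delta<x}(y-h(\delta))^+$. As $h$ is non-decreasing, $\Gamma(x)=-\min_{0\le x'\le x}G(x')$. So $0\le\Gamma\le2\mu$ by Lemma 3.

The function $f_c(x)=\mathbb E[G(x+T')\mid c_1=c]$ is convex, and

$$f_c(x+1)-f_c(x)\ge h(x)-y\ge-\big(\Gamma(x+1)-\Gamma(x)\big).\tag{14}$$

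Let $z(c)$ be the first integer $x\ge0$ at which the left side is nonnegative, or $\infty$ if there is none.

Divide $[0,2\mu]$ into $K$ equal intervals, closed on the right, with $0$ in the first. The ACK names the interval that contains $\Gamma(z(c))$. Let $\hat z$ be the least integer with $\Gamma(\hat z)$ in that interval. It is finite and at most $z(c)$. The scheduler uses position $0$ and $\hat U=W\vee\hat z$.

If $W\le x\le\hat U$, then $f_c(\hat U)\le f_c(x)$. If $x>\hat U$, then $f_c$ decreases only below $z(c)$, so (14) gives
$$f_c(\hat U)-f_c(x)\le\Gamma(z(c))-\Gamma(\hat z)\le2\mu/K .$$

Now take any basic rule with average error $\beta$. Moving its positions to $0$ does not increase its error. Comparing with $x=U$ and using (2) gives $0\le(\beta-y)\ell+2\mu/K$. Hence $h_R\le h_{opt}+2/K$.

**Lower bound.** We use the discretization of Appendix B. Let $\sigma_i$ be independent and uniform on $\{0,\ldots,4K-1\}$. Take
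$$c_i=(\sigma_{i-1},\sigma_i),\qquad T_i=\sigma_{i-1},\qquad W_i=4K,\qquad B=1,\qquad h(\delta)=\mathbf 1\{\delta\ge6K\}.$$
Then $\xi_i=\zeta(U_i,\sigma_i)-y(T_{i+1}-T_i)$, where $\zeta(x,\sigma)=(x+\sigma-6K)^+-yx$. The terms $T_{i+1}-T_i$ telescope to a bounded sum.

With full feedback, the rule $U^*(\sigma)=4K\vee(6K-\sigma)$ has mean cycle length and average error
$$\ell^*=\frac{18K+1}4,\qquad\beta=\frac{2K-1}{18K+1}\in\Big[\frac1{19},\frac19\Big).$$
Set $y=\beta+\beta/(8\ell^*)<1/2$. For every $x\ge4K$,
$$\zeta(x,\sigma)\ge\zeta(U^*(\sigma),\sigma)+y\,|x-U^*(\sigma)| .$$

Consider an $R$-bit scheme, modified as in Lemma 1, and condition on $\mathcal F_{i-1}$. The round trip is constant, so $U_i$ has at most $K$ possible values, while $\sigma_i$ is uniform. The values $U^*(\sigma)$ for $0\le\sigma<2K$ are $2K$ distinct integers. At least $K$ of them lie at distance at least $1/2$ from every possible value of $U_i$. Therefore
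$$\mathbb E[\zeta(U_i,\sigma_i)\mid\mathcal F_{i-1}]\ge(\beta-y)\ell^*+\frac y8\ge0 .$$

Since $\xi_0$ is bounded below, Lemma 1 gives $h_R\ge y$. Thus
$$h_R-h_{opt}\ge\frac{\beta}{8\ell^*}\ge\frac1{722K}>2^{-R-10},$$
and the strict inequality leaves room for discretization. ∎
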